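# On the geometric convergence of outer approximation algorithms with linear storage

Claude

*Autonomous unpublished manuscript*

**Abstract:** Outer approximation methods that discard their cuts need room for only a few vectors. This paper shows that the same amount of storage is compatible with geometric convergence. Let a convex subset of the unit ball of $\mathbb R^n$ contain a ball of known radius $\epsilon$, and let it be given by a separation oracle that always returns the same answer at the same point. We construct a deterministic algorithm that finds a point of the set with $O(n\log(1/\epsilon))+n^{O(1)}$ bits of storage and $2^{O(n^5)}\log(1/\epsilon)$ oracle calls, where the implied constants are absolute. The best previous bound for storage of this order was $(C\log(1/\epsilon))^n$ calls. It is due to Blanchard, Zhang and Jaillet, who asked whether the power $n$ is necessary. In every fixed dimension, our bounds on storage and on calls are both of optimal order as $\epsilon\to0$. They extend to the maximization of a linear function over such a set. The dependence of the number of calls on $n$ is far too large for practical use.

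**Keywords:** Outer approximation algorithm, cutting plane, separation oracle, rate of convergence, memory–query trade-off.

## 1. Introduction

An outer approximation method learns about a convex set in $\mathbb R^n$ through cuts, that is, halfspaces that separate the set from trial points. The methods of Kelley [10], Cheney and Goldstein [5] and Veinott [15] keep every cut. Eaves and Zangwill [7] gave rules for dropping some of them. Fukushima [8] proved that sufficiently deep cuts need not be kept at all if a quadratic term is added to the objective of each subproblem. His method therefore runs with storage for a few vectors. He points out, however, that it has no better theoretical rate of convergence, and he suggests that old cuts may be worth keeping for the sake of speed. The question remains whether a good rate really requires them.

Geometric convergence is attained by the ellipsoid method [12] and by Vaidya's method [14]. These store a matrix, or on the order of $n$ cuts, at full precision. For accuracy $\epsilon$ this takes on the order of $n^2\log(1/\epsilon)$ bits, whereas one vector takes $n\log(1/\epsilon)$ bits. Woodworth and Srebro [16] posed the general problem of the trade-off between memory and oracle calls. Lower bounds in high dimension were obtained by Marsden, Sharan, Sidford and Valiant [11] for convex minimization, and by Blanchard [2] for separation oracles that may vary with the iteration. Yu and Blanchard [17] have recently shown that an exponential separation between small and large memory persists at high accuracy.

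The closest positive result is the recursive cutting plane method of Blanchard, Zhang and Jaillet [3]. It assumes that the oracle repeats its answer when a point is repeated. For $1\le p\le n$, it uses $O((n^2/p)\log(1/\epsilon))$ bits and $O((C(n/p)\log(1/\epsilon))^p)$ calls. With storage for a bounded number of vectors, it thus needs on the order of $\log^n(1/\epsilon)$ calls, which corresponds to an error $\exp(-c\,m^{1/n})$ after $m$ calls. Whether this dependence on $\epsilon$ is necessary is left open in [3, Section 3].

We prove that it is not necessary. Under the same assumption on the oracle, $O(n\log(1/\epsilon))+n^{O(1)}$ bits and $2^{O(n^5)}\log(1/\epsilon)$ calls suffice. The algorithm uses no function values and no lower bound on the depth of the cuts. As $\epsilon\to0$, any method needs $\Omega(n\log(1/\epsilon))$ bits and as many calls [12,16]. Hence, in each fixed dimension, the optimal orders of storage and of calls are attained together. The result concerns this asymptotic rate: our bound is guaranteed to improve on [3] only when $\log(1/\epsilon)$ exceeds $2^{Cn^4}$. Storage is counted in bits, and the algorithm does hold one $n\times n$ matrix with short entries.

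As in [3], a discarded cut is recovered by returning to the point at which it was generated. The difficulty is that a point is as expensive to store as a cut. We overcome it in two steps. First, all the progress made so far is summarized by a low-precision ellipsoid and at most $2n^3$ cuts, generated at points that lie very close together in metrics defined by the earlier cuts. Second, each of these points is rebuilt from its last few binary digits, working toward the leading digits and consulting earlier and earlier cuts. The nested reconstructions occupy almost disjoint ranges of digits, so together they fit into a bounded number of vectors. The tools used are known: shallow-cut ellipsoid updates [4,9], made only in wide directions as in [6], Babai's rounding procedure [1], and the recovery of a point from its residue and a nearby point, as in coset coding [18].

Section 2 states the algorithm without regard to the storage of the cuts and proves that it terminates. Section 3 shows how the cuts are discarded and recovered, and proves the main theorem. Section 4 treats convex programs and variational inequalities.

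## 2. Basic algorithm and its termination

Let $n\ge2$ and $0<\epsilon\le1/2$ be given. At a point $x\in[-2,2]^n$ with dyadic coordinates, an oracle either *accepts* $x$ or returns a unit vector $\gamma(x)$. We consider the problem

$$\text{find a point that the oracle accepts,}\tag{F}$$

under the following conditions.

**Condition A1.** There is a point $x^*$ with $\|x^*\|\le1$ such that $\gamma(x)^T(x^*-x)\le-\epsilon$ whenever $x$ is not accepted.

**Condition A2.** The answer of the oracle depends only on $x$.

Condition A1 holds for any separation oracle of a convex subset of the unit ball that contains a ball of radius $\epsilon$. Condition A2 holds if the cuts are selected by a fixed rule.

The *storage* of an algorithm is the largest number of bits it holds at one time. It includes the current query, the digits read from the answer and all intermediate results, but not the workspace of the oracle. Norms without a subscript are Euclidean or operator norms, and $\|u\|_H=(u^THu)^{1/2}$. The symbol $\log$ denotes the binary logarithm. All implied constants are absolute.

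We put

$$L=\max\{\lceil\log(5n/\epsilon)\rceil,\ n^\kappa\},\qquad G=\lfloor L/n^2\rfloor,$$

$$\tau=2^{-(n+2)G},\qquad A=8n^2,\qquad R_k=2^{n+3k}.$$

Here $\kappa$ is a sufficiently large absolute integer. It serves only to ensure finitely many inequalities of the form $n^{O(1)}\log L\le L$. In particular, $G\ge9n^2$.

If $x\in[-2,2]^n$ is not accepted, let $g(x)$ be the integer vector obtained by truncating the coordinates of $2^L\gamma(x)$ toward zero. Outside this cube we do not call the oracle, and we put $g(x)=\operatorname{sign}(x_j)e_j$ for the first $j$ with $|x_j|>2$. Let $Z$ be the ball of radius $2^{-L}$ about $x^*$. Then

$$1\le\|g(x)\|\le2^L,\qquad g(x)^T(z-x)<0\quad\forall z\in Z.\tag{2.1}$$

Indeed, inside the cube $\|x^*-x\|\le3\sqrt n$, so that $2^{-L}g(x)^T(z-x)\le-\epsilon+(3n+1)2^{-L}<0$. Outside the cube (2.1) is obvious.

A symmetric matrix $H\succeq I$ has a unique factorization $H=M^TD^2M$, where $M=(\mu_{jl})$ is unit lower triangular and $D=\operatorname{diag}(d_j)$ with $d_j>0$. Thus

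$$\|x-z\|_H^2=\sum_{j=1}^nd_j^2\bigl(x_j-\pi_j(x,z)\bigr)^2,\qquad \pi_j(x,z)=z_j-\sum_{l<j}\mu_{jl}(x_l-z_l).\tag{2.2}$$

Note that $\pi_j(x,z)$ involves only the coordinates $x_1,\dots,x_{j-1}$ of $x$. Define

$$\lambda_j(H)=\lceil\log d_j\rceil,\qquad W(H)=M^{-1}\operatorname{diag}\bigl(2^{-\lambda_j(H)}\bigr).$$

The *rounding* $x=[z]_H$ of a point $z$ is obtained by taking for $x_j$, successively for $j=1,\dots,n$, the multiple of $2^{-\lambda_j(H)-2G}$ nearest to $\pi_j(x,z)$. Ties are broken upward.

**Lemma 2.1.** *Let $I\preceq H\preceq H'$.*

(a) $0\le\lambda_j(H)\le\lambda_j(H')\le1+\frac12\log\|H'\|$.

(b) $\frac12\|y\|\le\|W(H)y\|_H\le\|y\|$ *for all $y$.*

(c) $\|[z]_H-z\|_H\le\sqrt n\,2^{-2G}$ *for all $z$.*

(d) *If $\|x-z\|_H\le2^\rho$, then among all numbers congruent to $x_j$ modulo $2^{\rho+2-\lambda_j(H)}$, the unique one nearest to $\pi_j(x,z)$ is $x_j$.*

**Proof.** By (2.2),

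$$d_j=\min\{\|u\|_H\mid u_1=\dots=u_{j-1}=0,\ u_j=1\},\tag{2.3}$$

which gives (a). Parts (b) and (c) follow from (2.2) and $2^{\lambda_j-1}<d_j\le2^{\lambda_j}$. In (d) we have $|x_j-\pi_j(x,z)|\le2^\rho/d_j<2^{\rho+1-\lambda_j}$, which is half the modulus. □

We write $E(p,B)=\{p+Bu\mid\|u\|\le1\}$ for a nonsingular matrix $B$. Given $f\ne0$, put $u=B^Tf/\|B^Tf\|$ and

$$p_1=p-\frac{Bu}{2n+2},\qquad B_1=B\Bigl(\frac{2n+1}{2n+2}\,uu^T+\sqrt{\frac{4n^2-1}{4n^2-4}}\,(I-uu^T)\Bigr).$$

Let $\theta=1/(64n^2)$. To *update* $(p,B)$ by $f$ means to replace it by a pair $(p',B')$ whose entries are multiples of $\tau^2$ and which satisfies

$$\|p'-p_1\|\le\theta\tau/2,\qquad\|B'-(1+\theta)B_1\|\le\theta\tau/2.$$

**Lemma 2.2.** *Suppose that $Q\subset E(p,B)$ contains a ball of radius $\tau$ and that*

$$f^T(y-p)\le\|B^Tf\|/(2n)\quad\forall y\in Q.\tag{2.4}$$

*Then $Q\subset E(p',B')$, $|\det B'|\le e^{-1/(20n)}|\det B|$ and $\|B'\|\le(1+n^{-2})\|B\|$.*

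**Proof.** The formulas for $(p_1,B_1)$ are the shallow-cut formulas of the ellipsoid method: $E(p_1,B_1)$ contains every point of $E(p,B)$ that satisfies the inequality in (2.4) [4]. Directly from the formulas,

$$|\det B_1|\le e^{-1/(8n+8)}|\det B|,\qquad\|B_1\|\le\Bigl(1+\frac1{2n^2}\Bigr)\|B\|.$$

Since $E(p_1,B_1)\supset Q$, we have $\|B_1^Th\|\ge\tau$ for every unit vector $h$. Therefore

$$h^Tp'+\|B'^Th\|\ge h^Tp_1+\|B_1^Th\|,\qquad\|B'^Th\|\le(1+2\theta)\|B_1^Th\|.$$

The first inequality compares support functions and gives the inclusion. The second gives the two estimates, because $\frac1{8n+8}-\frac1{32n}\ge\frac1{20n}$ for $n\ge2$. □

The algorithm maintains a list of points $x^0,x^1,\dots$ and associated matrices $H_0\preceq H_1\preceq\cdots$. Each completed cycle adds $n$ points to the list. Within a cycle it runs an ellipsoid method in coordinates adapted to the current matrix.

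**Basic algorithm.**

*Step 0.* Set $x^0=0$, $H_0=H_1=I$ and $k=1$.

*Step 1* (start of cycle $k$). Set $N=(k-1)n$, $H=H_{N+1}$, $p=0$ and $B=2I$. Define $\varphi(y)=x^N+2R_kW(H)y$.

*Step 2.* While $\|p\|>2$, update $(p,B)$ by $f=p$. Then set $\xi=\varphi(p)$ and $i=N+1$.

*Step 3.* Append $x^i=[\xi]_{H_i}$ to the list. If $x^i$ is accepted, stop. Otherwise set

$$g=g(x^i),\qquad f=2R_kW(H)^Tg,\qquad\omega=\|B^Tf\|,\qquad\nu=\|g\|_{H_i^{-1}}.$$

*Step 4.* If $\omega\ge2^{-G}\nu$, update $(p,B)$ by $f$, delete $x^{N+1},\dots,x^i$ from the list and return to Step 2.

*Step 5.* Otherwise let $t_i$ be the integer with $2^{G-2}\le2^{t_i}\nu<2^{G-1}$, and set

$$a^i=2^{t_i}g,\qquad H_{i+1}=H_i+a^i(a^i)^T.$$

If $i<N+n$, increase $i$ by one and return to Step 3. If $i=N+n$, increase $k$ by one and return to Step 1.

The number $\omega$ is the half-width of $\varphi(E(p,B))$ in the direction $g$. A cut in a wide direction shrinks the ellipsoid, and a cut in a thin direction refines the metric. Because of the deletion in Step 4, all listed points of one cycle are roundings of the *same* point $\xi$. This is what will make them cheap to describe. We write $k(i)=\lceil i/n\rceil$ for the cycle to which the index $i$ belongs.

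**Lemma 2.3.** *Under Condition* A1*, the following hold throughout the run.*

(a) *In cycle $k$ we have $k\le2n^2$ and $\|z-x^N\|_H\le R_k$ for all $z\in Z$.*

(b) *$E(p,B)$ contains the set $Q$ of all points within distance $\tau$ of $\varphi^{-1}(Z)$, and* (2.4) *holds at every update.*

(c) *Whenever Step 5 is executed, $i<2n^3$, $\|a^i\|\le2^L$, $H_{i+1}\preceq4^GH_i$, and $|(a^i)^T(z-\xi)|\le1$ for all $z\in Z$.*

(d) *Every listed point satisfies $\|x^i-x^*\|_{H_i}\le8R_{k(i)}$.*

**Proof.** We use induction along the run. Part (a) holds for $k=1$, and (d) holds for $i=0$. By Lemma 2.1(b),

$$R_k\|y-y'\|\le\|\varphi(y)-\varphi(y')\|_H\le2R_k\|y-y'\|.\tag{2.5}$$

Hence (a) implies that $\varphi^{-1}(Z)$ lies in the unit ball and $Q$ in the ball of radius 2. So $Q\subset E(p,B)$ at the start of the cycle, and (2.4) holds in Step 2.

Consider an update in Step 4. By (c) for the indices $N+1,\dots,i-1$, we have $H_i\preceq4^{nG}H$. Together with (2.5), this gives

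$$\|f\|\le2R_k\|g\|_{H^{-1}}\le2R_k2^{nG}\nu.$$

For $y\in Q$, it now follows from (2.1) and Lemma 2.1(c) that

$$f^T(y-p)\le g^T(x^i-\xi)+\tau\|f\|\le(\sqrt n+2R_k)2^{-2G}\nu\le\frac{2^{-G}\nu}{2n}\le\frac{\omega}{2n}.$$

The third inequality uses $R_k\le2^{7n^2}$ and $G\ge9n^2$. Thus (2.4) holds, and Lemma 2.2 preserves (b).

Next consider Step 5. Since $Z\subset\varphi(E(p,B))$,

$$|(a^i)^T(z-\xi)|\le2^{t_i}\omega<2^{t_i-G}\nu\le1\quad\forall z\in Z.$$

As $Z$ is a ball of radius $2^{-L}$, it follows that $\|a^i\|\le2^L$. Put $\sigma=\|a^i\|_{H_i^{-1}}$, so that $2^{G-2}\le\sigma<2^{G-1}$. Then

$$H_{i+1}\preceq(1+\sigma^2)H_i\preceq4^GH_i,\qquad\det H_{i+1}=(1+\sigma^2)\det H_i\ge4^{G-2}\det H_i.$$

The same estimates hold for all earlier indices on the list, so

$$4^{(G-2)i}\le\det H_{i+1}\le\bigl((i+1)4^L\bigr)^n.$$

For $i=2n^3$ this would give $4nL-12n^3\le2nL+n\log(2n^3+1)$, which is false. The index increases by one at a time, so $i<2n^3$. This proves (c).

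Finally, let $H'$ be $H_i$, or $H_{i+1}$ if Step 5 is executed. For $z\in Z$, (2.5) and $\|p\|\le2$ give $\|z-\xi\|_H\le6R_k$. Hence $\|z-\xi\|_{H'}^2\le36R_k^2+n$ by (c). Moreover $\|x^i-\xi\|_{H'}\le\sqrt n\,2^{-G}\le1$. Therefore

$$\|x^i-z\|_{H'}\le6R_k+\sqrt n+1\le8R_k=R_{k+1}.$$

This proves (d). When Step 5 is executed with $i=N+n$, it also gives the inequality in (a) for the next cycle, and $kn<2n^3$ gives $k+1\le2n^2$. □

**Theorem 2.4.** *Under Condition* A1*, the basic algorithm stops at an accepted point after $O(n^4L)$ updates and executions of Step 3. At all times $(p,B)$ occupies $O(nL)$ bits, and every listed index satisfies $i\le2n^3$ and $\|H_i\|\le2n^34^L$. For any two listed indices $0\le q<i$,*

$$\|x^i-x^q\|_{H_q}\le\begin{cases}2^{A-2G}&\text{if }k(q)=k(i),\\[2pt]2^A&\text{otherwise.}\end{cases}\tag{2.6}$$

**Proof.** By Lemma 2.3(b), $|\det B|\ge\tau^n$. By Lemma 2.2, a cycle therefore contains at most $20n^2\ln(2/\tau)=O(nL)$ updates. Within a cycle, Step 3 is executed at most $n$ times without an intervening update, and there are at most $2n^2$ cycles. This bounds the length of the run, which can end only by acceptance.

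The bound on the number of updates also gives $\|B\|\le2(2/\tau)^{20}$. Since $E(p,B)$ meets the unit ball, $\|p\|\le1+\|B\|$. Each entry of $(p,B)$ thus has $O(nG)$ digits, for a total of $O(n^3G)=O(nL)$. The bounds on $i$ and $\|H_i\|$ follow from Lemma 2.3(c).

If $k(q)=k(i)$, then $x^q$ and $x^i$ are roundings of the same $\xi$. Lemma 2.1(c) and $H_q\preceq H_i$ give $\|x^i-x^q\|_{H_q}\le2\sqrt n\,2^{-2G}\le2^{A-2G}$. Otherwise Lemma 2.3(d) gives

$$\|x^i-x^q\|_{H_q}\le\|x^i-x^*\|_{H_i}+\|x^q-x^*\|_{H_q}\le16R_{2n^2}\le2^A.\qquad\square$$

## 3. Procedures for discarding and recovering cuts

Stored in full, the list and its cuts could take on the order of $n^4L$ bits. We now show that the basic algorithm can be carried out without storing them. Conditions A1 and A2 are assumed throughout this section.

For a listed point $x^i$, the numbers

$$X^i_j=2^{\lambda_j(H_i)+2G}x^i_j$$

are integers of $O(L)$ digits. For $0\le q<i$ put

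$$\ell_j(q,i)=\lambda_j(H_i)-\lambda_j(H_q)+A+2+\begin{cases}0&\text{if }k(q)=k(i),\\2G&\text{otherwise,}\end{cases}$$

and define the *tail*

$$T(q,i)=\bigl(X^i_j\bmod2^{\ell_j(q,i)}\bigr)_{j=1,\dots,n}.$$

It consists of the last binary digits of each coordinate of $x^i$, and it lengthens as $q$ decreases. Its length is controlled by the increasing sequence

$$\Phi_i=\sum_{j=1}^n\lambda_j(H_i)+2nG\,k(i)+n(A+2)\,i.$$

**Lemma 3.1.** *We have $0=\Phi_0\le\Phi_i\le6nL$, and $T(q,i)$ has at most $\Phi_i-\Phi_q$ digits. Given the exponents $\lambda_j(H_i)$, the point $x^i$ is determined by $T(q,i)$, $x^q$ and $H_q$.*

**Proof.** By Lemma 2.1(a) and Theorem 2.4, the three terms of $\Phi_i$ are at most $nL+O(n\log n)$, $4nL$ and $n^{O(1)}$. The bound on the number of digits is immediate from the definitions.

Let $2^\rho$ be the right-hand side of (2.6). The tail gives $x^i_j$ modulo $2^{\rho+2-\lambda_j(H_q)}$. Lemma 2.1(d), applied with $H=H_q$ and $z=x^q$, then recovers $x^i_1,\dots,x^i_n$ in turn. □

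For each listed index $i\ge1$ we store only the shortest tail $T(i-1,i)$, the exponents $\lambda_j(H_i)$ and, once it is defined, $t_i$. Since $2^{-2L}\le\nu\le2^L$ in Step 3, we have $-L\le t_i\le3L$. By Lemma 3.1, these *records* take

$$\sum_i(\Phi_i-\Phi_{i-1})+n^{O(1)}\log L=O(nL)\tag{3.1}$$

bits in all.

To use Lemma 3.1 we must compute with $H_q$ without holding it. Recomputing it one bit at a time would multiply the number of calls by a power of $L$ at each level of recursion. We therefore work with blocks of digits whose length is a fixed fraction of $L$.

For a word length $w$, the $m$th *word* of an integer $X$ is $\lfloor X/2^{mw}\rfloor\bmod2^w$. An *expression* is a binary tree with integer leaves and the operations $+$, $-$, $\times$ and $\lfloor X/Y\rfloor$, where $Y>0$.

**Lemma 3.2.** *Let an expression have height $h\ge1$, and let all its values be less than $2^{Kw}$ in absolute value, where $K\ge2$ and $w\ge\log K$. Then any word of the result can be computed with $K^{O(h\log K)}$ requests for words of the leaves. Apart from the description of the current position in the tree, $O(hw\log K)$ bits of workspace suffice.*

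**Proof.** Consider first operands with $K^{O(1)}$ words. A word of a sum, difference or product is found by the school method. We scan the columns from the least significant one, keep only the running sum and the carry, and request the words of the operands afresh whenever they are needed. This takes $K^{O(1)}$ requests and $O(w)$ bits. Since the computation is modulo a power of two, it is also valid for negative operands. The same bounds hold for a binary shift, and for finding the sign, the length and the leading $O(w)$ digits of an operand. Call these operations elementary.

To compute $\lfloor X/Y\rfloor$, obtain from the leading digits of $Y$ a dyadic number $u$ with $O(w)$ significant digits and $|1-uY|\le2^{-w}$. Newton's step $u\mapsto u(2-uY)$ squares this error. After $\lceil\log K\rceil+1$ exact steps the error is at most $2^{-2Kw}$, and all numbers involved have $O(K^2)$ words. The number $(X+\frac12)/Y$ is at distance at least $1/(2Y)$ from every integer, and $(X+\frac12)u$ differs from it by less than that. Hence

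$$\lfloor X/Y\rfloor=\lfloor(X+\tfrac12)u\rfloor.$$

A division is thus a tree of elementary operations of height $O(\log K)$.

The whole expression becomes such a tree of height $O(h\log K)$. We evaluate it recursively, keeping data only for the nodes on the current path. □

From now on $w=\lfloor L/n^4\rfloor$. We call an expression *short* if it has height $O(n\log n)$ and its values have $n^{O(1)}L$ digits. Rational numbers are represented by a numerator and a positive denominator. Powers of two with known exponents may be used freely as leaves.

In Lemma 3.2 we may then take $K=n^{O(1)}$. The trees used below are given by explicit formulas, and a position in them is described by $n^{O(1)}$ bits. So one word of a short expression costs

$$2^{O(n\log^3n)}\ \text{requests and}\ O(nw\log^2n)+n^{O(1)}\log L\ \text{bits.}\tag{3.2}$$

**Lemma 3.3.** (a) *For $1\le q<i$, each $X^i_j$ is given by a short expression in the coordinates of $T(q,i)$, $X^q$ and $g(x^l)$, $1\le l<q$.*

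(b) *In Step 3, the numbers $d_j(H_i)^2$ and $X^i_j$ are given by short expressions in $p$, $X^N$ and $g(x^l)$, $1\le l<i$. The quantities $\nu^2$, $\omega^2$ and $B^Tf$ are given by short expressions in $B$ and $g(x^l)$, $1\le l\le i$.*

**Proof.** For each index $m$, the matrix

$$4^LH_m=4^LI+\sum_{1\le l<m}4^{L+t_l}g(x^l)g(x^l)^T$$

is integral. Its entries have $O(L)$ digits and are given by expressions of height $O(\log n)$. By Laplace expansion with balanced sums, its minors are given by expressions of height $O(n\log n)$ with values of $O(nL)$ digits.

The $j$th column $u$ of $M^{-1}$ is the minimizer in (2.3). It solves $(H_mu)_l=0$ for $l>j$, and so it is given by Cramer's rule, as is $H_m^{-1}$. Furthermore,

$$d_j^2=u^TH_mu,\qquad\mu_{jl}=(H_mu)_l/d_j^2.$$

These numbers, as well as $\xi$, $B^Tf$, $\omega^2$ and $\nu^2$, are therefore reached from quotients of minors by a bounded number of successive matrix operations. Each such operation adds $O(\log n)$ to the height and multiplies the lengths by $O(n)$.

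In both (a) and (b), $X^i_j$ is obtained from $X^i_1,\dots,X^i_{j-1}$ by forming $\pi_j$ and rounding once. In (a) this is the rule of Lemma 2.1(d), and in (b) it is the definition of $[\xi]_{H_i}$. Each of the $n$ coordinates adds $O(\log n)$ to the height. The lengths do not accumulate, because each $X^i_j$ is an integer of $O(L)$ digits. □

The following procedure recovers a listed point and its cut from the records.

**Algorithm 3.4** (recovery of index $i\ge1$).

*Step 0.* Copy $T(i-1,i)$ from the records and set $q=i-1$.

*Step 1.* If $q=0$, go to Step 3. Otherwise compute $T(q-1,i)$ word by word from the expressions of Lemma 3.3(a). Whenever a word of $X^q$ or of some $g(x^l)$ is requested, apply the present algorithm to the index $q$ or $l$, keep the requested word and erase the rest of the result.

*Step 2.* Erase $T(q,i)$, decrease $q$ by one and return to Step 1.

*Step 3.* Recover $X^i$ from $T(0,i)$ by Lemma 3.1, using $x^0=0$ and $H_0=I$. Obtain $g(x^i)$, calling the oracle if $x^i\in[-2,2]^n$. Return $X^i$ and $g(x^i)$, or report that $x^i$ is accepted.

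**Lemma 3.5.** *Algorithm* 3.4 *returns the point $x^i$ and the answer obtained there by the basic algorithm. It uses $O(nL)$ bits and $2^{O(n^5)}$ oracle calls, all recursive applications included.*

**Proof.** Recursive applications concern only indices smaller than $i$. By induction and Condition A2, they return the original data. Lemmas 3.1 and 3.3 then show that the result is correct.

One application computes $n^{O(1)}$ words. By (3.2), it directly starts at most $P=2^{O(n^2)}$ further applications, and this number does not depend on $L$. The depth of the recursion is at most $2n^3$. The number of oracle calls is therefore at most $(P+1)^{2n^3}=2^{O(n^5)}$.

Now consider any moment, and let $i_0>i_1>\dots>i_m\ge1$ be the indices of the applications in progress. For $r<m$, the application for $i_r$ is in Step 1 with some $q\ge i_{r+1}$. It holds $T(q,i_r)$ and part of $T(q-1,i_r)$. By Lemma 3.1 these have at most $2(\Phi_{i_r}-\Phi_{i_{r+1}-1})$ digits together. Since the indices are distinct,

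$$\begin{aligned}\sum_{r<m}\bigl(\Phi_{i_r}-\Phi_{i_{r+1}-1}\bigr)&=\sum_{r<m}\bigl(\Phi_{i_r}-\Phi_{i_{r+1}}\bigr)+\sum_{r<m}\bigl(\Phi_{i_{r+1}}-\Phi_{i_{r+1}-1}\bigr)\\&\le2\Phi_{i_0}\le12nL.\end{aligned}$$

The innermost application needs $O(nL)$ bits for its tails, the query and the answer.

Each application also has at most one evaluation of a short expression in progress. By (3.2), these evaluations together occupy

$$O(n^4w\log^2n)+n^{O(1)}\log L=O(nL)$$

bits. □

We can now state the main result.

**Theorem 3.6.** *There is a deterministic algorithm which, given $n\ge2$, $0<\epsilon\le1/2$ and an oracle satisfying Conditions* A1 *and* A2*, solves* (F) *with*

$$O(n\log(1/\epsilon))+n^{O(1)}\ \textit{bits of storage}\qquad\textit{and}\qquad2^{O(n^5)}\log(1/\epsilon)\ \textit{oracle calls}.$$

*Its running time is $2^{O(n^5)}(\log(1/\epsilon))^{O(1)}$. All implied constants are absolute.*

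**Proof.** We run the basic algorithm while holding only $k$, $i$, $(p,B)$ and the records. By Theorem 2.4 and (3.1), these take $O(nL)$ bits. All other quantities are evaluated word by word from the expressions of Lemma 3.3(b). Requests for words of the unstored vectors $X^N$ and $g(x^l)$ are served by Algorithm 3.4, except that $X^0=0$ needs no recovery.

In Step 3 we first find $\lambda_j(H_i)$. It is the least integer $\lambda\ge0$ with $4^\lambda\ge d_j^2$, so it is determined by the length of $\lceil d_j^2\rceil-1$. We then compute the last digits of $X^i$ and record $T(i-1,i)$. Algorithm 3.4 can now be applied to the index $i$, and it makes the query at $x^i$.

The test in Step 4 requires the sign of $\omega^2-4^{-G}\nu^2$. An update requires the direction of $B^Tf$ to accuracy $2^{-O(nG)}$. To obtain it, we write the coordinates of $B^Tf$ over a common denominator and read $O(nG)$ digits of each numerator, starting at the leading position of the largest one. The update is then made explicitly in $O(n^3G)=O(nL)$ bits, as are the updates in Step 2. In Step 5, the exponent $t_i$ is determined by the length of $\lfloor2^{4L}\nu^2\rfloor$.

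Deleting points in Step 4 means deleting the last records. This does not affect the remaining points, since the recovery of an index never uses a larger one.

Each step thus needs $n^{O(1)}$ words of short expressions. By (3.2) and Lemma 3.5, it takes $O(nL)$ bits and $2^{O(n^5)}$ calls. It consists of $2^{O(n^5)}$ operations on numbers of $O(nL)$ digits. By Theorem 2.4 there are $O(n^4L)$ steps. The stated bounds follow from $L=O(\log(1/\epsilon))+n^{O(1)}$. □

## 4. Consequences for convex programs

We return to the problem considered in [8],

$$\text{maximize }c^Tx\quad\text{subject to }x\in S,\tag{P}$$

and denote its optimal value by $f^*$. We assume that $S$ is a closed convex subset of the unit ball and contains a ball of known radius $r>0$, whose center may be unknown. It is given by a separation oracle satisfying Condition A2. Cuts of the types used in [8,10,15] qualify if they are selected by a fixed rule, and Condition C2 of [8] on their depth is not needed.

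**Corollary 4.1.** *Let $0<\delta\le1$ and $\epsilon=r\delta/2$. Suppose that $0<\|c\|\le1$ and that the coordinates of $c$ have $O(L)$ binary digits. Under the assumptions above, a point $x\in S$ with $c^Tx\ge f^*-\delta$ can be found with*

$$O\bigl(n\log(2/(r\delta))\bigr)+n^{O(1)}\ \textit{bits}\qquad\textit{and}\qquad2^{O(n^5)}\log(2/(r\delta))\ \textit{calls}.$$

**Proof.** Contract the inscribed ball toward an optimal solution by the factor $\delta/2$. The result is a ball of radius $\epsilon$ contained in $S_\delta=\{x\in S\mid c^Tx\ge f^*-\delta\}$.

Consider the oracle that accepts on $S_\delta$, returns $-c/\|c\|$ on $S\setminus S_\delta$, and returns the given cut outside $S$. It satisfies Conditions A1 and A2.

We cannot recognize points of $S_\delta$, so we run the algorithm of Theorem 3.6 with the answer $-c/\|c\|$ on all of $S$. We keep the best feasible point queried, and we stop as soon as the run cannot continue within the bounds of that theorem. This run agrees with the run for the oracle just described until a point of $S_\delta$ is queried. Hence the point kept belongs to $S_\delta$. □

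Apply the corollary successively with $\delta=2^{-1},2^{-2},2^{-4},\dots$, keeping the best feasible point. After $m$ calls its error is $O(\vartheta^m)$, where $\vartheta<1$ depends only on $n$ and the implied constant here may depend on $n$ and $r$. The storage in each round is that of an absolutely bounded number of vectors at the precision $L$ of the round.

Condition A1 does not require the accepted set to be convex. Theorem 3.6 therefore applies also to variational inequalities, through the separating hyperplane of Solodov and Tseng [13].

**Corollary 4.2.** *Let $Y\subset\mathbb R^n$ be closed and convex, with projection $P_Y$, and let $F:\mathbb R^n\to\mathbb R^n$ be $1$-Lipschitz. Suppose that some $x^*\in Y$ with $\|x^*\|\le1$ satisfies $F(y)^T(y-x^*)\ge0$ for all $y\in Y$. Then a point $x$ with*

$$\|x-P_Y(x-\tfrac12F(x))\|\le3\epsilon$$

*can be found within the bounds of Theorem* 3.6*, using an oracle that makes two exact evaluations of $F$ and one exact projection per call.*

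**Proof.** Put $y=P_Y(x-\frac12F(x))$ and $v=x-y-\frac12(F(x)-F(y))$. The projection inequality and the hypothesis give $v^T(y-x^*)\ge0$. Lipschitz continuity gives $v^T(x-y)\ge\frac12\|x-y\|^2$ and $\|v\|\le\frac32\|x-y\|$.

Accept $x$ if $\|x-y\|\le3\epsilon$, and otherwise return $\gamma(x)=v/\|v\|$. In the latter case $\gamma(x)^T(x-x^*)\ge\frac13\|x-y\|>\epsilon$. Conditions A1 and A2 follow. □

The basic algorithm generates only $O(n^4L)$ cuts. The factor $2^{O(n^5)}$ comes entirely from repeating queries in order to recover cuts that were not stored. We have not determined the best dependence on $n$ that is compatible with linear storage and geometric convergence.

## References

[1] L. Babai, On Lovász' lattice reduction and the nearest lattice point problem, *Combinatorica* **6** (1986) 1–13.

[2] M. Blanchard, Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems, arXiv:2404.06720 (2024).

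[3] M. Blanchard, J. Zhang and P. Jaillet, Memory-constrained algorithms for convex optimization via recursive cutting-planes, arXiv:2306.10096 (2023).

[4] R.G. Bland, D. Goldfarb and M.J. Todd, The ellipsoid method: a survey, *Oper. Res.* **29** (1981) 1039–1091.

[5] E.W. Cheney and A.A. Goldstein, Newton's method for convex programming and Tchebycheff approximation, *Numer. Math.* **1** (1959) 253–268.

[6] M.C. Cohen, I. Lobel and R. Paes Leme, Feature-based dynamic pricing, *Management Sci.* **66** (2020) 4921–4943.

[7] B.C. Eaves and W.I. Zangwill, Generalized cutting plane algorithms, *SIAM J. Control* **9** (1971) 529–542.

[8] M. Fukushima, On the convergence of a class of outer approximation algorithms for convex programs, *J. Comput. Appl. Math.* **10** (1984) 147–156.

[9] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization* (Springer, Berlin, 1988).

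[10] J.E. Kelley, Jr., The cutting-plane method for solving convex programs, *J. SIAM* **8** (1960) 703–712.

[11] A. Marsden, V. Sharan, A. Sidford and G. Valiant, Efficient convex optimization requires superlinear memory, arXiv:2203.15260 (2022).

[12] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization* (Wiley, New York, 1983).

[13] M.V. Solodov and P. Tseng, Modified projection-type methods for monotone variational inequalities, *SIAM J. Control Optim.* **34** (1996) 1814–1830.

[14] P.M. Vaidya, A new algorithm for minimizing convex functions over convex sets, *Math. Programming* **73** (1996) 291–341.

[15] A.F. Veinott, Jr., The supporting hyperplane method for unimodal programming, *Oper. Res.* **15** (1967) 147–152.

[16] B. Woodworth and N. Srebro, Open problem: the oracle complexity of convex optimization with limited memory, arXiv:1907.00762 (2019).

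[17] J. Yu and M. Blanchard, Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems, arXiv:2611.29320 (2026).

[18] R. Zamir, S. Shamai and U. Erez, Nested linear/lattice codes for structured multiterminal binning, *IEEE Trans. Inform. Theory* **48** (2002) 1250–1276.
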